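# Halving the Distance to the Fermat–Weber Point in a Bounded Number of Exact Operations Takes One Cube Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Sabach showed that a step of Weiszfeld's method never increases the distance to the Fermat–Weber point. We ask whether this distance can always be halved by a procedure whose length depends only on the number $m$ of anchors and the dimension $d$. We work in exact real arithmetic, with non-collinear anchors. With the operations of ruler and compass the answer is no, already for five equally weighted anchors in the plane. With a single cube root the answer is yes: $O(md\log(m/\varepsilon))$ operations reduce the distance by any prescribed factor $\varepsilon$. At the same cost we find either an optimal anchor or a point whose error is less than $\varepsilon$ times the distance from the solution to the nearest anchor. In the second case this yields an exact smoothing whose Lipschitz constant is within a factor 6 of the best among smooth majorants that are tight at the solution.

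**Key words:** Algebraic complexity, exact smoothing, Fejér monotonicity, Fermat–Weber problem, Weiszfeld's method.

**Mathematics Subject Classification (2020):** 90B85, 90C25, 68Q17, 51M15.

## 1 Introduction

Torricelli solved Fermat's problem for three points with ruler and compass. For five points, the minimizer $x^*$ of the sum of distances is in general not constructible [1], and not even expressible by radicals [2]. One therefore approximates it, most often by the iteration of Weiszfeld [3].

In their study of that iteration, Beck and Sabach [4] proved that it is Fejér monotone: no step moves away from $x^*$. They also gave a finite construction, the SP method, which finds either an optimal anchor or a point better than every anchor. From that point they derived lower bounds on the distances between $x^*$ and the anchors, and used them to smooth the objective without moving its minimizer. These constructions need only arithmetic and square roots. However, a step may make arbitrarily little progress, and the lower bounds may be arbitrarily poor. This suggests a question:

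> *Is there a construction, of length independent of the positions and weights of the anchors, that turns any given point into one at most half as far from the Fermat–Weber point?*

We give three results, all for non-collinear anchors and unit-cost real arithmetic.

First, no such construction exists with arithmetic, square roots and sign tests. For an explicit five-anchor family with parameter $h\ge h_0$, even estimating the distance from $x^*$ to the nearest anchor within a constant factor takes $\Omega(\log\log(1/h_0))$ operations.

Second, one cube root removes the obstruction in every dimension and for all weights. The distance can then be reduced by a factor $\varepsilon$ in $O(md\log(m/\varepsilon))$ operations. Thus $x^*$ has no formula in radicals, but it has a uniform approximation in radicals.

Third, the existence of an optimal anchor can be decided in $O(md\log m)$ operations without cube roots. The SP method uses order $m^2d$ operations, a cost criticized in [5]. If no anchor is optimal, one cube root then gives all the distances from $x^*$ to the anchors with relative error $\varepsilon$, and hence a nearly optimal exact smoothing.

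The closest algorithmic work is that of Cohen, Lee, Miller, Pachocki and Sidford [6]. Their randomized method attains relative error $\varepsilon$ in the *objective value* in time $O(md\log^3(m/\varepsilon))$, or $O(md\log^3(1/\varepsilon))$ when combined with sampling. Errors in value can be converted to errors in distance through growth conditions [7], but the accuracy needed for our tasks then depends on the data. Our guarantee implies theirs, and our operation count is of smaller order when $\varepsilon\le1/m$. We know of no earlier bound for halving that depends only on $m$ and $d$.

Several ideas are borrowed. That the objective has at most one badly conditioned direction is central to [6]. We find that direction with the sketch of [8], treat a nonsmooth term as an error in the descent lemma as in [9], and use prune-and-search in the manner of [10]. Doubly logarithmic lower bounds for approximating roots by rational operations appear in [11, 12].

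Section 2 fixes the model, and Section 3 proves the negative result. Section 4 solves the problem when the distance to $x^*$ is roughly known, and Section 5 estimates that distance. Section 6 assembles the positive results, and Section 7 concludes with open questions. One longer proof is placed in the Appendix.

## 2 Problem Formulation and the Model of Computation

Consider

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\sum_{i=1}^m\omega_i\|x-a_i\|\Big\},\tag{FW}$$

with weights $\omega_i>0$. **Throughout, the anchors $a_i$ are distinct and not collinear.** Then $f$ is strictly convex, and its minimizer $x^*$ lies in the convex hull of the anchors. Optimality of a given point can be tested in $O(md)$ operations [4, Section 2].

Put $r_i(x)=\|x-a_i\|$ and $u_i(x)=(x-a_i)/r_i(x)$, with $u_i(a_i)=0$. The vector $g(x)=\sum_i\omega_iu_i(x)$ is a subgradient of $f$. We also write

$$r_i^*=r_i(x^*),\quad u_i^*=u_i(x^*),\quad \rho^*=\min_ir_i^*,\quad L(x)=\sum_i\frac{\omega_i}{r_i(x)},\quad \omega=\sum_i\omega_i.$$

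The ball $B(y,R)$ is closed, and $P_w$ is the orthogonal projection onto $w^\perp$. For unit vectors, $\|P_vw\|=\|P_wv\|=\|P_v-P_w\|$, so this quantity satisfies the triangle inequality. The symbols $O(\cdot)$, $\lesssim$ and $\asymp$ hide absolute constants.

An *operation* is an addition, subtraction, multiplication, division, square root or sign test, performed exactly on real numbers. Real constants are allowed. Each ruler-and-compass step takes $O(1)$ operations. Cube roots are not operations in this sense and are counted separately.

**Lemma 2.1** (Linearization error). *Let $D_i(z,x)=r_i(z)-r_i(x)-\langle u_i(x),z-x\rangle$. Then $0\le D_i(z,x)\le2\|z-x\|$. If $x\ne a_i$ and $p=\|P_{u_i(x)}(z-x)\|$, then*

*(i) $p^2\le2r_i(z)D_i(z,x)$;*

*(ii) $D_i(z,x)\le\|z-x\|^2/(2r_i(x))$;*

*(iii) $p^2/(3r_i(x))\le D_i(z,x)\le p^2/r_i(x)$ whenever $\|z-x\|\le r_i(x)/2$.*

*Proof.* The first claim holds because $r_i$ is convex and 1-Lipschitz. With $u=u_i(x)$ we have $D_i=r_i(z)-\langle u,z-a_i\rangle$. Hence

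$$D_i\cdot\big(r_i(z)+\langle u,z-a_i\rangle\big)=p^2,\qquad 2r_i(x)D_i=\|z-x\|^2-(r_i(z)-r_i(x))^2.$$

The first identity gives (i) and (iii), and the second gives (ii). □

The next lemma is the rank-one case of Frequent Directions [8]. We include its proof to show that square roots suffice.

**Lemma 2.2** (Axis of a family of vectors). *Given $q_1,\dots,q_m\in\mathbb R^d$ and weights $\pi_i\ge0$, one can compute in $O(md)$ operations a unit vector $v$, called their axis, such that for every unit vector $w$,*

$$\|P_vw\|^2\sum_i\pi_i\|q_i\|^2\le6\sum_i\pi_i\|P_wq_i\|^2.$$

*Proof.* Start with $b=0$. For each $i$, let $\lambda\ge\lambda'$ be the two largest eigenvalues of $bb^T+\pi_iq_iq_i^T$, and replace $b$ by $\sqrt{\lambda-\lambda'}$ times a leading unit eigenvector. This is a $2\times2$ eigenproblem.

Let $\nu$ be the sum of the numbers $\lambda'$, and let $S=\sum_i\pi_iq_iq_i^T$. At the end, $S-bb^T$ is positive semidefinite, with trace $2\nu$ and norm at most $\nu$. Thus $\operatorname{tr}(P_wS)\ge\nu$ for every unit $w$. Take $v$ parallel to $b$, or arbitrary if $b=0$. Then $\operatorname{tr}(P_vS)\le2\nu$. Now square the inequality $\|P_vw\|\|q_i\|\le\|P_vq_i\|+\|P_wq_i\|$ and sum with weights $\pi_i$. □

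## 3 Ruler and Compass Are Not Enough

**Example 3.1** (Five anchors that extract a cube root). Take unit weights and

$$a_{1,2}=(0,\pm h),\qquad a_3=(1,0),\qquad a_{4,5}=(1,\pm\sqrt3).$$

By symmetry, $x^*=(t^*,0)$. For $0<t<1$,

$$\frac{d}{dt}f(t,0)=\Big(1-\frac{2(1-t)}{\sqrt{(1-t)^2+3}}\Big)-2\Big(1-\frac{t}{\sqrt{t^2+h^2}}\Big).$$

At $t=\lambda h^{2/3}$, with $\lambda>0$ fixed and $h\to0$, this equals $h^{2/3}(3\lambda/4-\lambda^{-2}+o(1))$. By convexity, $t^*\sim(4h^2/3)^{1/3}$. Hence there is $h_1\in(0,1)$ such that

$$\rho^*=\|a_1-x^*\|\asymp h^{2/3}\qquad(0<h\le h_1).\tag{1}$$

For small $h$, the SP method moves only $O(h)$ from $a_1$ or $a_2$. The smoothing constant of [4] is consequently at least of order $h^{-1}$, whereas $L(x^*)\asymp h^{-2/3}$.

We use Schottky's theorem [13, Chapter XII] in the following form. If a holomorphic function on a disc omits $0$ and $-1$, and has modulus at most $A$ at the center, then on the concentric disc of half the radius it is bounded by a constant depending only on $A$.

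**Theorem 3.1** (Lower bound). *For every $K\ge1$ there is $C_K$ with the following property. If a procedure makes at most $N$ operations and returns a number in $[\rho^*/K,K\rho^*]$ for every instance of Example 3.1 with $0<h_0\le h\le h_1$, then*

$$\log(h_1/h_0)\le C_K\,100^N.$$

*Proof.* Assume $h_0<h_1$. Let $z$ be the output and $Q=z^3/h^2$. By (1), $\gamma\le Q\le1/\gamma$ for some $\gamma>0$ depending only on $K$. Append five operations that compute $Q$ and $Q+1$, and put $n=N+5$. The procedure is a tree with at most $3^n$ paths.

Evaluate each path symbolically in an algebraic closure of $\mathbb C(h)$, with every choice of signs for the square roots, stopping at any division by zero. There are at most $6^n$ evaluations. In each, the computed quantities are meromorphic functions on a compact Riemann surface on which $h$ has degree at most $2^n$. An operation at most doubles the largest degree, so all degrees are at most $4^n$.

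Let $Z$ be the set of values of $h$ at the zeros and poles of all the nonzero quantities. Then $|Z|\le2n\,24^n\le48^n$. So $(\log h_0,\log h_1)$ contains an open interval $J$ of length

$$2\ell\ge\frac{\log(h_1/h_0)}{48^n+1}\tag{2}$$

such that $e^\zeta\notin Z$ throughout the strip $\operatorname{Re}\zeta\in J$.

We claim that all inputs $h=e^\zeta$ with $\zeta\in J$ follow the same path, and that each computed quantity extends holomorphically to the strip, where it is either identically zero or nowhere zero. This follows by induction along the path. The extensions obtained so far form one of the symbolic evaluations, so the dichotomy holds by the choice of $J$. Sign tests therefore have constant outcomes on $J$, divisors vanish nowhere, and radicands have holomorphic square roots on the strip. Moreover, a square root at most doubles a period, so all the extensions have period $2^n\cdot2\pi\mathrm i$.

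In particular, $Q$ omits $0$ and $-1$ on the strip. Let $\zeta_0$ be the midpoint of $J$. Schottky's theorem gives $|Q|\le A_K$ for $|\zeta-\zeta_0|\le\ell/2$. On that disc, the Schwarz lemma gives

$$|Q(\zeta)-Q(\zeta_0)|\le4A_K|\zeta-\zeta_0|/\ell.$$

Suppose that $\ell>8\pi A_K2^n/\gamma$. As $\zeta$ runs from $\zeta_0$ to $\zeta_0+2^n\cdot2\pi\mathrm i$, the value $Q$ traces a closed curve in the right half-plane. Its winding number about the origin is zero. But $Q=z^3e^{-2\zeta}$, so this number equals $3k-2^{n+1}$, where $k$ is the winding number of $z$. This is impossible, because 3 does not divide $2^{n+1}$. Hence $\ell\le8\pi A_K2^n/\gamma$, and (2) completes the proof. □

For all sufficiently large $K$, the order $\log\log(1/h_0)$ is attained on this family. Indeed, the iteration $z_0=1$, $z_{k+1}=(h^2z_k)^{1/4}$ is within a factor 2 of $h^{2/3}$ once $4^k\ge\log_2(1/h_0)$.

**Corollary 3.1** (No uniform contraction). *Fix $q<1$ and $K\ge1$. No procedure with a bounded number of operations performs either of the following tasks on all instances of Example 3.1:*

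*(i) find $x$ with $\|x-x^*\|\le q\|a_1-x^*\|$;*

*(ii) find radii $0<b_i\le r_i^*$ with $\sum_i\omega_i/b_i\le KL(x^*)$.*

*Proof.* Let $h\le h_1$. In (i), $\|x-a_1\|$ lies between $(1-q)\rho^*$ and $(1+q)\rho^*$. In (ii), $b_1$ lies between $\rho^*/(5K)$ and $\rho^*$. Let $h_0\to0$ in Theorem 3.1. □

## 4 Searching a Ball of Given Radius

We now show that the only difficulty is the unknown scale. Fix $\eta=1/32$. The absolute constants $\Gamma$ and $N_0$ below are chosen in the proof of Theorem 4.1.

> **The Ball Method**
>
> **Input.** $y\in\mathbb R^d$ and $R>0$.
>
> **Initialization.** Translate and rescale so that $y=0$ and $R=1$. Put $s_i=1+\|a_i\|$, and rescale the weights so that the numbers $\pi_i=\omega_i/s_i$ sum to 1. Compute $c=\sum_i\pi_ia_i$ and the axis $v$ of the vectors $q_i=(c-a_i)/s_i$ with weights $\pi_i$.
>
> **General Step.** From each of the starting points $0$ and $P_vc+j\eta v/4$, for integers $|j|\le8/\eta$, perform $N_0$ steps $z\leftarrow z-g(z)/\Gamma$.
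>
> **Output.** The visited point $\hat x$ with the least value of $f$, in the original coordinates.

For the analysis, keep this normalization and fix $x\in B(0,1)$ with $\|x-x^*\|\ge\eta$. Let $p$ minimize $f$ over $B(0,3)$. Either $p=x^*$ or $\|p\|=3$, so $\eta\le\|p-x\|\le4$. Define

$$\Delta=f(x)-f(p)>0,\qquad w=\frac{p-x}{\|p-x\|},\qquad \Sigma=\{x+tw:\eta/3\le t\le2\eta/3\}.$$

By convexity,

$$f(b)\le f(x)-\eta\Delta/12\qquad(b\in\Sigma).\tag{3}$$

The gap $\Delta$ can be arbitrarily small. The next lemma shows that one of the starting points is then correspondingly close to $\Sigma$.

**Lemma 4.1** (A good starting point). *There is an absolute constant $C_0$ for which some starting point $z_0$ and some $b\in\Sigma$ satisfy $\|z_0-b\|^2\le C_0\Delta$ and*

$$f(z')\le f(z)+\langle g(z),z'-z\rangle+C_0\big(\|z'-z\|^2+\sqrt\Delta\,\|z'-z\|\big)\tag{4}$$

*for all $z\in B(b,\|z_0-b\|)$ and $z'\in\mathbb R^d$.*

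*Proof.* First suppose that $\Delta\le\Delta_0$, where $\Delta_0\le1$ is a sufficiently small absolute constant.

*Step 1: little weight lies near $\Sigma$.* For $b\in\Sigma$, put $b^\pm=b\pm\eta w/3$. These points lie in $B(0,2)$, and

$$\sum_i\omega_i\big(r_i(b^+)+r_i(b^-)-2r_i(b)\big)\le2\Delta.\tag{5}$$

Every summand is nonnegative, and it is at least $\omega_i\eta/2$ if $r_i(b)\le\eta/12$. Those anchors therefore have total weight at most $4\Delta/\eta$. Since $|s_i-r_i(b)|\le3$, every other anchor satisfies $r_i(z)\ge r_i(b)/2\gtrsim s_i$ on $B(b,\eta/24)$. Apply $D_i\le2\|z'-z\|$ to the first group and Lemma 2.1(ii) to the second. This proves (4) for every $b\in\Sigma$ and $z\in B(b,\eta/24)$.

Take $z=b$, and let $z'$ be at distance $\sqrt\Delta$ from $b$ in the direction $-g(b)$. Since $f(z')\ge f(p)\ge f(b)-\Delta$, we obtain $\|g(b)\|\lesssim\sqrt\Delta$. In particular, we may assume that $\|g(b)\|\le1/4$.

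*Step 2: $c$ is near the line containing $\Sigma$.* Choose a non-anchor $b\in\Sigma$ with $\|b-c\|\ge\eta/10$, and write $r_i,u_i$ for the values at $b$. From (5), Lemma 2.1(i) and $r_i(b^\pm)\le2s_i$,

$$\sum_i\pi_i\|P_wu_i\|^2\lesssim\Delta.$$

The definitions of $\pi_i$ and $c$ give

$$g(b)=b-c+\sum_i\pi_i(s_i-r_i)u_i.\tag{6}$$

Hence $\|b-c\|\le4$ and $\|P_w(b-c)\|\lesssim\sqrt\Delta$. Since $q_i=(c-b+r_iu_i)/s_i$, it follows that

$$\sum_i\pi_i\|P_wq_i\|^2\lesssim\Delta.\tag{7}$$

*Step 3: the axis is nearly parallel to $w$.* Let $u=(b-c)/\|b-c\|$. By (6),

$$\langle g(b),u\rangle=\sum_i\pi_i\big[\|b-c\|+(s_i-r_i)\langle u_i,u\rangle\big].$$

Each bracket is at least $-3$. It also equals $s_i\langle u_i,u\rangle+\langle a_i-c,u\rangle$, which is at least $\sqrt3/2-\eta/20>1/2$ when $\|a_i-c\|\le\eta/20$. As $\|g(b)\|\le1/4$, the anchors with $\|a_i-c\|>\eta/20$ have total $\pi$-weight at least $1/14$. For these anchors $\|q_i\|\gtrsim1$, because $s_i\le7+\|a_i-c\|$. Lemma 2.2 and (7) now give $\|P_vw\|\lesssim\sqrt\Delta$.

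By Steps 2 and 3, every point of $\Sigma$ is within $O(\sqrt\Delta)$ of the line $c+\mathbb Rv$. For small $\Delta_0$, this distance is at most $\eta/24$, and the projection of $\Sigma$ onto the line has length at least $\eta/4$. That projection contains a starting point $z_0$. The point of $\Sigma$ projecting to $z_0$ is the required $b$.

Finally, suppose that $\Delta>\Delta_0$. Take $z_0=0$ and any $b\in\Sigma$, so that $\|z_0-b\|^2\le4\lesssim\Delta$. The anchors in $B(0,9)$ have total weight at most $10\lesssim\sqrt\Delta$. All others satisfy $r_i(z)\ge s_i/2$ on $B(0,4)$. Lemma 2.1 again gives (4). □

**Theorem 4.1** (Guarantee of the Ball Method). *The Ball Method takes $O(md)$ operations, and $f(\hat x)<f(x)$ for every $x\in B(y,R)$ with $\|x-x^*\|\ge\eta R$.*

*Proof.* The cost follows from Lemma 2.2. Take $\Gamma=4C_0+24C_0^2/\eta$ and an integer $N_0>12\Gamma C_0/\eta$. Fix $x$, and let $z_0,b$ be given by Lemma 4.1. The last term of (4) is at most $\frac\Gamma2\|z'-z\|^2+\eta\Delta/24$.

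Let $z\in B(b,\|z_0-b\|)$ and $z'=z-g(z)/\Gamma$. As in [4, Lemma 5.2], the subgradient inequality yields

$$f(z')-f(b)\le\frac\Gamma2\big(\|z-b\|^2-\|z'-b\|^2\big)+\frac{\eta\Delta}{24}.$$

If $f(z')\ge f(x)$, then (3) implies

$$\|z'-b\|^2\le\|z-b\|^2-\frac{\eta\Delta}{12\Gamma}.$$

In particular, $z'$ remains in the ball on which (4) holds. Since $\|z_0-b\|^2\le C_0\Delta$, this cannot happen at all $N_0$ steps from $z_0$. □

We say that the radius $R$ is *accepted at $y$* if $\hat x\in B(y,R)$, and *rejected* otherwise.

**Corollary 4.1** (Testing a radius).

*(i) If $R$ is accepted, then $\|\hat x-x^*\|<\eta R$ and $\|y-x^*\|<2R$.*

*(ii) If $\|y-x^*\|\le R/2$, then $R$ is accepted, and $f(\hat x)<f(x)$ for all $x\in\mathbb R^d$ with $\|x-x^*\|\ge\eta R$.*

*Proof.* For (i), the point $x=\hat x$ cannot satisfy the hypotheses of Theorem 4.1. For (ii), the sphere of radius $\eta R$ about $x^*$ lies in $B(y,R)$. Thus $f>f(\hat x)$ on this sphere and, by convexity, outside it. So $\hat x$ lies inside the sphere. □

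## 5 Finding the Scale with One Cube Root

Fix $y\ne x^*$. In this section, $\rho=\|y-x^*\|$ and $r_i=r_i(y)$.

Bisection compares $\rho$ with the numbers $r_i$. The difficulty is that $\rho$ may lie deep inside an arbitrarily wide gap between two of them. In that case we construct a line on which the minimizer of $f$ is close to $x^*$. Along this line, the nearby anchors contribute curvature of order $\alpha/t^3$ and the distant ones contribute a constant $\beta$. The cube root locates the point where these contributions balance.

Below, $\delta>0$ is a sufficiently small absolute constant. Hidden constants in the proofs of Lemma 5.1 and Theorem 5.1 do not depend on it.

> **The Scale Method**
>
> **(a)** Sort the distinct numbers among $0,r_1,\dots,r_m$. By bisection with the radius test, find consecutive ones $r^-<r^+$ with $r^-/2<\rho<2r^+$. Put
> $$\mathcal I=\{i:r_i\le r^-\},\quad\mathcal J=\{i:r_i\ge r^+\},\quad W=\sum_{\mathcal I}\omega_i,\quad\Lambda=\sum_{\mathcal J}\frac{\omega_i}{r_i}.$$
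>
> **(b1)** If $W>0$ and the radius $W/\Lambda$ is accepted at $y$, set
> $$c=\frac1W\sum_{\mathcal I}\omega_ia_i,\qquad E=-\sum_{\mathcal J}\omega_iu_i(c).$$
>
> **(b2)** Otherwise, put $\pi_i=\omega_i/(\Lambda r_i)$ for $i\in\mathcal J$, and set
> $$c=\sum_{\mathcal J}\pi_ia_i,\qquad q_i=\frac{c-a_i}{r_i},\qquad E=\sum_{\mathcal J}\pi_i\langle q_i,v\rangle q_i,$$
> where $v$ is the axis of the $q_i$ with weights $\pi_i$.
>
> **(c)** If $E\ne0$, put $e=E/\|E\|$, $h_i=\|P_e(a_i-c)\|$, and
> $$\alpha=\sum_{\mathcal I}\omega_ih_i^2,\quad\beta=\sum_{\mathcal J}\frac{\omega_ih_i^2}{r_i^3},\quad t^-=2(r^-+\|c-y\|),\quad t^+=\frac{r^+}4.$$
> Set $\tau=\min\{t^+,\max\{t^-,\sqrt[3]{\alpha/\beta}\}\}$, with $\tau=t^+$ if $\beta=0$. Compute the absolute directional derivatives $\mu_\pm=|f'(c\pm\tau e;\pm e)|$.
>
> **(d)** For each defined and positive number $t$ in the list
> $$r^-,\quad r^+,\quad W/\Lambda,\quad\|c-y\|,\quad\tau,\quad\mu_\pm/\beta,\quad\sqrt{\alpha/\mu_\pm},$$
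> test the radius $2t/\delta$ at $y$. Return the smallest accepted radius.

Step (a) does not require the test to be monotone in $R$. Its two inequalities hold initially for $0$ and $\max_ir_i$, and Corollary 4.1 preserves them at each bisection.

Call a number *good* if it lies in $[\delta\rho,\rho/\delta]$. The following lemma is proved in the Appendix.

**Lemma 5.1** (Reduction to a line). *Suppose that none of $r^-$, $r^+$, $W/\Lambda$, $\|c-y\|$ is good. Then*

$$r^-<\delta\rho,\qquad r^+>\rho/\delta,\qquad\|c-y\|\le\delta\rho,\qquad E\ne0,$$

*and the minimizer of $f$ on $c+\mathbb Re$ is within $\rho/6$ of $x^*$.*

**Theorem 5.1** (Estimating the distance). *The Scale Method uses $O(md\log m)$ operations and at most one cube root. It returns $R$ with $\rho/2<R\le2\rho/\delta^2$.*

*Proof.* The method makes $O(\log m)$ radius tests, which gives the cost. If the list contains a good number $t$, then $2t/\delta\ge2\rho$ is accepted, and both bounds follow from Corollary 4.1. So it suffices to find a good number, and we may assume the hypothesis of Lemma 5.1.

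Let $\hat t$ minimize $F(t)=f(c+te)$. The list is unchanged when $e$ is replaced by $-e$, so assume $\hat t\ge0$. By Lemma 5.1,

$$t^-<\rho/2\le\hat t\le2\rho<t^+.$$

For $t^-<t\le t^+$, we have $r_i(c+te)\in[t/2,3t/2]$ when $i\in\mathcal I$, and $r_i(c+te)\in[r_i/2,3r_i/2]$ when $i\in\mathcal J$. Therefore

$$F''(t)=\sum_i\frac{\omega_ih_i^2}{r_i(c+te)^3}\asymp\frac\alpha{t^3}+\beta.$$

Here $\alpha+\beta>0$, since the anchors are not collinear. As $F'(\hat t)=0$, we have $\mu_+=|\int_\tau^{\hat t}F''|$. There are three cases.

- If $\hat t/2\le\tau\le2\hat t$, then $\tau\asymp\rho$.
- If $\tau<\hat t/2$, then $\tau<t^+$, so $\beta\tau^3\ge\alpha$. Thus $F''\asymp\beta$ on $(\tau,\hat t]$, and $\mu_+/\beta\asymp\rho$.
- If $\tau>2\hat t$, then $\tau>t^-$, so $\beta\tau^3\le\alpha$. Thus $F''(t)\asymp\alpha/t^3$ on $[\hat t,\tau]$, and $\sqrt{\alpha/\mu_+}\asymp\rho$.

For small enough $\delta$, each case supplies a good number. □

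**Remark 5.1.** The proof needs the cube root only up to a fixed factor. Conversely, by (1), a halving procedure computes cube roots up to a fixed factor. In this model, the two tasks are therefore equivalent.

## 6 Uniform Contraction and the Choice of a Starting Point

### 6.1 Contracting the Distance

**Theorem 6.1** (Uniform contraction). *Let the anchors be non-collinear, $y\in\mathbb R^d$ and $0<\varepsilon\le1/2$. With $O(md\log(m/\varepsilon))$ operations and at most one cube root, one can either verify that $y=x^*$ or find $\hat x$ such that*

$$f(\hat x)<f(x)\quad\text{whenever}\quad\|x-x^*\|\ge\varepsilon\|y-x^*\|.$$

*In the latter case, $\|\hat x-x^*\|<\varepsilon\|y-x^*\|$.*

*Proof.* Test $y$ for optimality. If it is not optimal, obtain $R$ from Theorem 5.1. Put $y_0=y$ and $R_k=4R/16^k$, and let $y_{k+1}$ be the output of the Ball Method for $(y_k,R_k)$.

We have $\|y_0-x^*\|\le R_0/2$ and $\eta R_k=R_{k+1}/2$. By induction, Corollary 4.1(ii) applies at every step. Since $R\le2\|y-x^*\|/\delta^2$, we may return $y_{k+1}$ as soon as $8\eta\,16^{-k}\le\varepsilon\delta^2$. This takes $O(\log(1/\varepsilon))$ steps. □

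### 6.2 Choosing an Anchor

The SP method selects the anchor with the least objective value. For our purposes it is enough to find one that is roughly nearest to $x^*$.

> **The Pruning Method**
>
> **Initialization.** All anchors are candidates.
>
> **General Step** (while there are $n\ge2$ candidates). Let $y$ be their coordinatewise median. Let $r$ be the least radius for which $B(y,r)$ contains at least $3n/4$ of them. Run the Ball Method for $(y,4r)$, with output $\hat x$.
>
> - If $4r$ is rejected, discard all but one of the candidates in $B(y,r)$.
> - If $4r$ is accepted, keep only the candidates in $B(\hat x,r/4)$. If there are none, keep one candidate nearest to $\hat x$.

**Theorem 6.2** (Detecting an optimal anchor). *For non-collinear anchors, the Pruning Method uses $O(md\log m)$ operations and no cube root. It ends with an anchor $a$ satisfying $\|a-x^*\|\le m^4\rho^*$. In particular, if any anchor is optimal, then $a$ is.*

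*Proof.* Since the anchors are distinct, $r>0$. We show that each round leaves at most $3n/4$ candidates and at most triples their least distance to $x^*$.

After a rejection, $\|y-x^*\|>2r$. The distances from $x^*$ to any two points of $B(y,r)$ then differ by a factor of at most 3. At most $n/4+1\le3n/4$ candidates remain.

After an acceptance, suppose that the set $G$ of candidates in $B(\hat x,r/4)$ had at least $3n/4$ elements. In each coordinate, at least $|G|-n/2\ge|G|/3$ members of $G$ are at least as far from $\hat x$ as $y$ is. Summing squares over the coordinates gives $\|y-\hat x\|\le\sqrt3\,r/4$. Then $G\subset B(y,(1+\sqrt3)r/4)$, contrary to the minimality of $r$. So at most $3n/4$ candidates remain.

In this case we also have $\|\hat x-x^*\|<r/8$. Every discarded candidate $a'$ therefore satisfies $\|a'-x^*\|>r/8$. A candidate $a''$ nearest to $\hat x$ is kept, and

$$\|a''-x^*\|\le\|a'-x^*\|+2\|\hat x-x^*\|\le3\|a'-x^*\|.$$

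There are at most $\log_{4/3}m$ rounds, and $3^{\log_{4/3}m}\le m^4$. A round costs $O(md+nd\log n)$, and $n$ decreases geometrically. □

**Theorem 6.3** (Accuracy relative to the nearest anchor). *Let the anchors be non-collinear and $0<\varepsilon\le1/2$. With $O(md\log(m/\varepsilon))$ operations and at most one cube root, one can find an optimal anchor if there is one, and otherwise a point $x_0$ with*

$$\|x_0-x^*\|<\varepsilon\rho^*\qquad\text{and}\qquad f(x_0)<\min_if(a_i).$$

*Consequently, $|r_i(x_0)-r_i^*|\le\varepsilon r_i^*$ for every $i$, and $f(x_0)\le(1+\varepsilon)f(x^*)$.*

*Proof.* Apply Theorem 6.1 to the anchor given by Theorem 6.2, with accuracy $\varepsilon/m^4$. □

### 6.3 A Nearly Optimal Exact Smoothing

Given radii $b_i>0$, the smoothing $f_s$ of [4, Section 9] replaces $r_i(x)$ by $r_i(x)^2/(2b_i)+b_i/2$ wherever $r_i(x)<b_i$. It is a convex majorant of $f$, and its gradient is Lipschitz with constant $L_s=\sum_i\omega_i/b_i$. If all $b_i\le r_i^*$, it has the same minimizer and minimum as $f$.

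**Corollary 6.1** (Smoothing radii and rates). *Suppose that no anchor is optimal. Take $x_0$ from Theorem 6.3 with $\varepsilon=1/2$, and put $b_i=\frac23r_i(x_0)$.*

*(i) The smoothing is exact and $L_s\le3L(x^*)$. If a differentiable function $\tilde f\ge f$ satisfies $\tilde f(x^*)=f(x^*)$, then every Lipschitz constant of $\nabla\tilde f$ is at least $L(x^*)/2$.*

*(ii) After $k\ge1$ steps from $x_0$, Weiszfeld's method has objective error at most $\omega\rho^*/(4k)$. The constant-stepsize fast method of [4], with these radii, has error at most $3\omega\rho^*/(2(k+1)^2)$.*

*Proof.* (i) The first assertion follows from $r_i^*/3\le b_i\le r_i^*$. If $\nabla\tilde f$ has Lipschitz constant $\tilde L$, then, since $x^*$ minimizes $\tilde f$,

$$f(x)\le\tilde f(x)\le f(x^*)+\tfrac12\tilde L\|x-x^*\|^2.$$

Hence $\tilde L\ge\frac1d\operatorname{tr}\nabla^2f(x^*)=\frac{d-1}dL(x^*)\ge L(x^*)/2$.

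(ii) The Weiszfeld iterates have nonincreasing values, so they avoid the anchors. Fejér monotonicity [4, Corollary 5.1] keeps them in $B(x^*,\rho^*/2)$, where $L\le2L(x^*)$. Thus [4, Lemma 5.2] gives

$$f(x_{j+1})-f(x^*)\le L(x^*)\big(\|x_j-x^*\|^2-\|x_{j+1}-x^*\|^2\big).$$

Sum over $j<k$ and use $L(x^*)\le\omega/\rho^*$. For the fast method, substitute (i) into the standard error bound $2L_s\|x_0-x^*\|^2/(k+1)^2$ of [14]. □

Since $\omega\rho^*\le f(x^*)$, both bounds give relative errors that do not depend on the data. By Corollary 3.1(ii), radii of this quality cannot be found in a bounded number of operations without the cube root.

## 7 Conclusions and Open Questions

For non-collinear anchors and exact real arithmetic, no bounded ruler-and-compass procedure improves the Fejér constant from 1 to a smaller number. One cube root permits any positive constant, at nearly linear cost. It also suffices to locate the solution on the scale of its distance to the nearest anchor.

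The constants in our methods are large, and we make no claim about bit complexity or practical speed. Two questions remain. Can an optimal anchor be detected in $O(md)$ operations? And which radicals, if any, give a uniform contraction for the multifacility problem?

## Appendix: Proof of Lemma 5.1

Since $r^-<2\rho$, $r^+>\rho/2$, and neither is good, we have $r^-<\delta\rho$ and $r^+>\rho/\delta$. Thus

$$|r_i^*-\rho|\le\delta\rho\quad(i\in\mathcal I),\qquad|r_i^*-r_i|\le\delta r_i\quad(i\in\mathcal J).$$

In particular, all $r_i^*\ge\rho/2$, and $\sum_i\omega_iu_i^*=0$. The Hessian

$$H=\sum_i\frac{\omega_i}{r_i^*}P_{u_i^*}$$

is positive definite by non-collinearity, and $\|H\|\lesssim W/\rho+\Lambda$. Write $\|\xi\|_H^2=\langle\xi,H\xi\rangle$. Lemma 2.1(iii) gives

$$\tfrac13\|\xi\|_H^2\le f(x^*+\xi)-f(x^*)\le\|\xi\|_H^2\qquad(\|\xi\|\le\rho/4).\tag{8}$$

We will show that $\|c-y\|\le\delta\rho$, that $E\ne0$, and that some $z\in c+\mathbb Re$ satisfies

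$$\|z-x^*\|\le\frac\rho{24},\qquad\|z-x^*\|_H\le\frac\rho{24}\|e\|_H.\tag{9}$$

This suffices. By (8), the objective error is at most $\rho^2\|e\|_H^2/576$ at $z$, and at least $\rho^2\|e\|_H^2/432$ at both points $z\pm\rho e/8$. The minimizer on the line lies between these two points, and hence within $\rho/6$ of $x^*$.

**Case (b1).** The radius $W/\Lambda$ is accepted and is not good, so $\rho\Lambda<\delta W$. Hence $\|H\|\lesssim W/\rho$. Also $\|c-y\|\le r^-<\delta\rho$. Put

$$w=\frac{x^*-c}{\|x^*-c\|},\qquad\kappa=\|w\|_H^2=\sum_i\frac{\omega_i}{r_i^*}\|P_wu_i^*\|^2.$$

We have $u_i^*=w+O(\delta)$ on $\mathcal I$, and $u_i(c)=u_i^*+O(\rho/r_i)$ on $\mathcal J$. Optimality therefore gives

$$E=\sum_{\mathcal I}\omega_iu_i^*+O(\rho\Lambda)=W(w+O(\delta))\ne0.\tag{10}$$

We need a finer bound on $P_wE$. Let $\sigma_i=\rho$ on $\mathcal I$ and $\sigma_i=r_i(c)$ on $\mathcal J$. Since $c$ is the weighted centroid of the anchors in $\mathcal I$, we have $E=\sum_{i=1}^m\omega_i(a_i-c)/\sigma_i$. Using $P_w(a_i-c)=-r_i^*P_wu_i^*$ and optimality, we get

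$$P_wE=\sum_i\omega_i\Big(1-\frac{r_i^*}{\sigma_i}\Big)P_wu_i^*.$$

By the Cauchy–Schwarz inequality,

$$\|P_wE\|^2\le\kappa\sum_i\omega_ir_i^*\Big(1-\frac{r_i^*}{\sigma_i}\Big)^2\lesssim\kappa(\delta^2W\rho+\Lambda\rho^2)\lesssim\delta\kappa W\rho.\tag{11}$$

Take $z=c+\|x^*-c\|E/\langle E,w\rangle$, so that $z-x^*=\|x^*-c\|P_wE/\langle E,w\rangle$. By (10) and (11),

$$\|z-x^*\|\lesssim\delta\rho,\qquad\|z-x^*\|_H\lesssim\rho\sqrt{\delta\kappa}.$$

For small $\delta$, it follows that $\|z-c\|\le2\rho$ and $\|z-c\|_H\ge\rho\sqrt\kappa/2$. Thus $\|e\|_H\ge\sqrt\kappa/4$, and (9) holds.

**Case (b2).** Either $W=0$, or $W/\Lambda$ is rejected and is not good. Hence $W<\delta\rho\Lambda$ and $\|H\|\lesssim\Lambda$.

Let $w$ be a leading unit eigenvector of the trace-one matrix $M=\sum_{\mathcal J}\pi_iu_i^*u_i^{*T}$, with sign chosen so that $\langle v,w\rangle\ge0$. Define $\theta\ge0$ and $\phi>0$ by

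$$\theta^2=1-\|M\|=\sum_{\mathcal J}\pi_i\|P_wu_i^*\|^2,\qquad\phi^2=\|w\|_H^2/\Lambda.$$

Then $\|P_wM\|\le\theta^2$. Splitting $H$ over $\mathcal I$ and $\mathcal J$ gives $\theta^2\lesssim\phi^2\lesssim\theta^2+\delta$.

By optimality,

$$c-x^*=\sum_{\mathcal J}\pi_i(r_i-r_i^*)u_i^*+\frac1\Lambda\sum_{\mathcal I}\omega_iu_i^*.$$

Thus $\|c-y\|\le3\rho$. Since this number is not good, $\|c-y\|<\delta\rho$.

For $i\in\mathcal J$, Lemma 2.1(ii) gives $r_i-r_i^*=\langle u_i^*,y-x^*\rangle+\xi_i$ with $0\le\xi_i\le\delta\rho$. Hence

$$c-x^*=M(y-x^*)+\sum_{\mathcal J}\pi_i\xi_iu_i^*+\frac1\Lambda\sum_{\mathcal I}\omega_iu_i^*.\tag{12}$$

Taking norms yields $1-\delta\le1-\theta^2+2\delta$. Therefore $\theta\lesssim\phi\lesssim\sqrt\delta$.

By the Cauchy–Schwarz inequality, $\|\sum_{\mathcal I}\omega_iP_wu_i^*\|\le\sqrt{2\rho W}\,\|w\|_H$. Projecting (12), we obtain

$$\|P_w(c-x^*)\|\le\rho\big(\theta^2+\delta\theta+\sqrt{2\delta}\,\phi\big)\lesssim\sqrt\delta\,\rho\phi.\tag{13}$$

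Next, $q_i=(r_i^*/r_i)u_i^*+(c-x^*)/r_i$. Together with (13), this gives

$$q_i=u_i^*+O(\delta),\qquad P_wq_i=(1+O(\delta))P_wu_i^*+O(\delta\phi).$$

Consequently, $\sum_{\mathcal J}\pi_i\|q_i\|^2\asymp1$ and $\sum_{\mathcal J}\pi_i\|P_wq_i\|^2\lesssim\phi^2$. Lemma 2.2 gives $v=w+O(\phi)$, so $\langle q_i,v\rangle=\langle u_i^*,w\rangle+O(\sqrt\delta)$. Substitute these estimates in the definition of $E$. Since $Mw=(1-\theta^2)w$, we find

$$E=Mw+O(\sqrt\delta)=w+O(\sqrt\delta),\qquad P_wE=P_wMw+O(\sqrt\delta\,\phi)=O(\sqrt\delta\,\phi).\tag{14}$$

In particular, $E\ne0$. Let $z=c+tE$ be determined by $\langle z-x^*,w\rangle=0$. Then $|t|\lesssim\rho$, and (13) and (14) give

$$\|z-x^*\|\lesssim\sqrt\delta\,\rho\phi\lesssim\delta\rho,\qquad\|z-x^*\|_H\lesssim\sqrt\delta\,\rho\|w\|_H.$$

Finally, (14) gives $\|P_wE\|_H\lesssim\sqrt\delta\,\|w\|_H$. Hence $\|e\|_H\ge\|w\|_H/2$ for small $\delta$, and (9) follows. □

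## References

1. Cockayne, E.J., Melzak, Z.A.: Euclidean constructibility in graph-minimization problems. Math. Mag. **42**, 206–208 (1969)
2. Bajaj, C.: The algebraic degree of geometric optimization problems. Discrete Comput. Geom. **3**, 177–191 (1988)
3. Weiszfeld, E.: Sur le point pour lequel la somme des distances de n points donnés est minimum. Tôhoku Math. J. **43**, 355–386 (1937)
4. Beck, A., Sabach, S.: Weiszfeld's method: old and new results. J. Optim. Theory Appl. **164**, 1–40 (2015)
5. Lai, Z.-R., Wu, X., Fang, L., Chen, Z.: A de-singularity subgradient approach for the extended Weber location problem. In: Proc. IJCAI (2024). arXiv:2405.06965
6. Cohen, M.B., Lee, Y.T., Miller, G., Pachocki, J., Sidford, A.: Geometric median in nearly linear time. In: Proc. STOC, pp. 9–21 (2016)
7. Minsker, S., Strawn, N.: The geometric median and applications to robust mean estimation. arXiv:2307.03111 (2023)
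8. Ghashami, M., Liberty, E., Phillips, J.M., Woodruff, D.P.: Frequent Directions: simple and deterministic matrix sketching. SIAM J. Comput. **45**, 1762–1792 (2016)
9. Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. **146**, 37–75 (2014)
10. Megiddo, N.: Linear programming in linear time when the dimension is fixed. J. ACM **31**, 114–127 (1984)
11. Renegar, J.: On the worst-case arithmetic complexity of approximating zeros of polynomials. J. Complexity **3**, 90–113 (1987)
12. Bshouty, N.H., Mansour, Y., Schieber, B., Tiwari, P.: A tight bound for approximating the square root. Inform. Process. Lett. **63**, 211–213 (1997)
13. Conway, J.B.: Functions of One Complex Variable I, 2nd edn. Springer, New York (1978)
14. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
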